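\documentclass[runningheads]{llncs}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\mac}{\ensuremath{\mathbf{MAC}}}
\newcommand{\ac}{\ensuremath{\mathbf{AC}}}
\newcommand{\acs}{\ensuremath{\mathbf{AC}^{*}}}
\newcommand{\ite}[3]{\ensuremath{(#1\,?\,#2:#3)}}
\newcommand{\cond}[2]{\ensuremath{(#1\mid #2)}}
\newcommand{\Bern}{\mathcal{B}}
\newcommand{\Th}{\mathrm{Th}}
\newcommand{\sam}{\mathrm{sam}}

\title{Short aleatoric formulae for counting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We study the length of formulae in the aleatoric calculus of French, Gozzard and Reynolds, where every occurrence of a variable is a fresh toss of a coin and the only propositional connective is if-then-else.
The standard formula for ``at least $a$ heads in $b$ tosses'' can be exponentially long. We show that it has an exact equivalent of size polynomial in $b$.
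More generally, every modality-free formula that samples each of its $d$ variables at most $n$ times has an equivalent of size $(n+1)^{O(d)}$, which is optimal up to the constant in the exponent.
The short formulae make surplus tosses, and we show that in general they must.
For the majority of $n$ distinct variables, the least size is $n^{\Theta(\log n)}$.
Finally, with unboundedly many variables, eliminating shared subformulae or conditioning can increase size from $N$ to $2^{N^{\Omega(1)}}$.
\end{abstract}

\section{Introduction}

This paper asks how long an aleatoric formula must be in order to count.
The modal aleatoric calculus \cite{fgr} expresses degrees of belief through the abbreviation $\alpha^{\frac ab}$, the event that $\alpha$ is sampled as true at least $a$ times out of $b$.
It unfolds to a decision tree, which is exponentially large when $b=2a$.
This looks unavoidable. A sample cannot be consulted twice, and a subformula reports just one bit, so there is nowhere to keep a tally.
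The calculus has no fair coin, and equivalence means exact equality of probabilities for every bias.

We show that the calculus can nevertheless count efficiently. Size here is the number of leaves of the syntax tree.
\begin{itemize}
\item Every event determined by $n$ tosses of each of $d$ coins has exactly the probability of some formula of size $(n+1)^{O(d)}$ (Theorem~\ref{thm:main}). In particular $\alpha^{\frac ab}$ has an equivalent of size $(b+1)^{O(1)}|\alpha|$.
\item For the majority of $n$ \emph{distinct} coins, the least size of a formula is $n^{\Theta(\log n)}$ (Theorems~\ref{thm:distinct} and~\ref{thm:distinctlower}).
\end{itemize}
Both upper bounds come from one method. We build a short formula with a very small error, and then cancel that error exactly on a rare branch of the protocol. The constructions are explicit, but the exponents are large and we have not optimised them.

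Three further lower bounds mark the limits of this compression. They concern formulae that make no surplus tosses, shared subformulae over unboundedly many variables, and the conditional operator.

\section{Related Work}

The calculus and the abbreviation $\alpha^{\frac ab}$ are due to French, Gozzard and Reynolds \cite{fgr}.
Later work gives a description logic \cite{adl}, a fixed point extension corresponding to rational functions \cite{coins}, and further proof theory \cite{chance}.
Succinctness has been studied for ordinary modal logics \cite{fhik}, but we know of no earlier bounds for aleatoric formulae beyond the evident decision trees.

If each occurrence of $x$ is regarded as a separate input, a modality-free formula in $x$ is a read-once formula over multiplexers, and its value is its \emph{amplification function}.
Valiant \cite{valiant} used short read-once formulae that \emph{approximate} a step function to obtain monotone formulae for majority.
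The limits of such approximation were studied by Boppana \cite{boppana} and by Dubiner and Zwick \cite{dz}; see also \cite{ppv}.
For $d=1$, Theorem~\ref{thm:main} says that the amplification function of \emph{every} Boolean function of $n$ inputs is \emph{exactly} that of a read-once multiplexer formula of polynomial size.

Exact simulation of one coin by another is the subject of Bernoulli factories \cite{ko,mp,pls}, and stochastic circuits for Bernstein polynomials were given by Qian and Riedel \cite{qr}.
These constructions use counters, automata or adders, which a formula lacks.
We borrow two ideas from this area: von Neumann's fair coin \cite{vn}, and rejection sampling in the style of the Bernoulli race \cite{dhkn}.

Two of our lower bounds are reductions to known results in monotone complexity \cite{ss,hy,kw,rm}.
One of them uses a three-valued communication game of the kind introduced for hazard-free formulae by Ikenmeyer, Komarath and Saurabh \cite{iks}.

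\section{Syntax and Semantics}

\subsection{Syntax}
The formulae of the modal aleatoric calculus, \mac, are
$$\alpha ::= x \mid \top \mid \bot \mid \ite{\alpha}{\alpha}{\alpha} \mid \cond{\alpha}{\alpha}_i,$$
where $x$ is a variable and $i$ an agent.
The modality-free fragment is \ac.
As a tool we also use \acs, which extends \ac\ with a constant $\frac12$.
The \emph{size} $|\alpha|$ is the number of occurrences of variables and constants in $\alpha$.

\subsection{Semantics}
A probability model gives each world $w$ a value $P_w(x)\in[0,1]$ for each variable, and a distribution $\pi_i(w,\cdot)$ on worlds for each agent. The empty distribution, which is zero everywhere, is allowed.
We have $P_w(\top)=1$, $P_w(\bot)=0$, and
\begin{align*}
P_w\ite{\alpha}{\beta}{\gamma}&=P_w(\alpha)P_w(\beta)+(1-P_w(\alpha))P_w(\gamma),\\
P_w\cond{\alpha}{\beta}_i&=\frac{\sum_u\pi_i(w,u)P_u(\alpha)P_u(\beta)}{\sum_u\pi_i(w,u)P_u(\beta)},
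\end{align*}
where the fraction is read as $1$ if its denominator vanishes.
Formulae are \emph{equivalent} if they agree at every world of every model.

The value of a formula of \ac\ or \acs\ is a polynomial in its variables.
In calculations we identify a formula with this polynomial, and we write $\bar p=1-p$.
A formula is also a sampling protocol: to run $\ite{\alpha}{\beta}{\gamma}$, run $\alpha$ and then the branch it selects.

\begin{definition}
For a polynomial $p$, let $L(p)$ be the least size of an \ac\ formula with value $p$, or $\infty$ if there is none. Define $L^*(p)$ likewise for \acs.
\end{definition}

\paragraph{Abbreviations:}
We put $\lnot\alpha=\ite{\alpha}{\bot}{\top}$, $\alpha\land\beta=\ite{\alpha}{\beta}{\bot}$ and $\alpha\lor\beta=\ite{\alpha}{\top}{\beta}$.
Thus $L(\bar p)\le L(p)+2$ and $L(pq)\le L(p)+L(q)+1$, which we use without comment.
We put $\alpha^{\frac0b}=\top$, $\alpha^{\frac ab}=\bot$ if $a>b$, and otherwise $\alpha^{\frac ab}=\ite{\alpha}{\alpha^{\frac{a-1}{b-1}}}{\alpha^{\frac a{b-1}}}$.
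Integer exponents are ordinary powers.
The \emph{parity} of $\beta_1,\dots,\beta_m$ is built from $\bot$ by the steps $\alpha\mapsto\ite{\alpha}{\lnot\beta_j}{\beta_j}$. It has linear size, and its value is $\frac12\bigl(1-\prod_j(1-2\beta_j)\bigr)$.

\medskip
For \ac\ formulae, let $\sam_x$ be $1$ on $x$ and $0$ on all other leaves, and let
$$\sam_x\ite{\alpha}{\beta}{\gamma}=\sam_x\alpha+\max(\sam_x\beta,\sam_x\gamma).$$
We say $\alpha$ \emph{samples $x$ at most $n$ times} if $\sam_x\alpha\le n$.

\begin{definition}
The set $\Bern(d,n)$ consists of the polynomials
\begin{equation}\label{eq:bern}
f=\sum_{\mathbf k\in\{0,\dots,n\}^d}c_{\mathbf k}\,b_{\mathbf k},\qquad b_{\mathbf k}=\prod_{i=1}^d x_i^{k_i}\bar x_i^{\,n-k_i},
\end{equation}
with integer coefficients $0\le c_{\mathbf k}\le\prod_i\binom n{k_i}$.
\end{definition}

\begin{lemma}\label{lem:bern}
$\Bern(d,n)$ is the set of values of those \ac\ formulae in $x_1,\dots,x_d$ that sample each variable at most $n$ times.
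\end{lemma}
\begin{proof}
Toss each variable $n$ times in advance and feed the results to the protocol as it needs them. Let $c_{\mathbf k}$ count the accepted outcomes in which each $x_i$ shows $k_i$ heads. Conversely, any set of outcomes is accepted by a complete decision tree. \qed
\end{proof}

The $b_{\mathbf k}$ are linearly independent, so the coefficients are unique.
The set $\Bern(d,n)$ is closed under complement and grows with $n$.
At a \emph{vertex} $v\in\{0,1\}^d$ we have $f(v)=c_{nv}\in\{0,1\}$.

\subsection{Example}
The majority of three tosses is $\ite{x}{\ite{x}{\top}{x}}{\ite{x}{x}{\bot}}$, with value $3x^2-2x^3$.
It cannot be written with $\land$, $\lor$ and $\lnot$ alone, since these only produce nonzero polynomials with leading coefficient $\pm1$ (compare \cite{ppv}).
The formula remembers the first toss by having a separate branch for each result.
Doing this for every toss is what makes $x^{\frac ab}$ large.

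\section{Exact constructions for the aleatoric calculus}

This section gives a sufficient condition for a polynomial to have a short formula. All constants hidden by $O$ and $\Omega$ are absolute.

\subsection{Basic constructions}

The next four lemmas hold in both \ac\ and \acs.
The first simulates a three-sided die by running the continuations before rolling it.

\begin{lemma}\label{lem:die}
If $u,v,h,h'$ are formulae and $g$ is a formula with value $u+v$, then
$uh+vh'=\ite{h}{\ite{h'}{g}{u}}{\ite{h'}{v}{\bot}}$.
\end{lemma}
\begin{proof}
The right side is $hh'(u+v)+h\overline{h'}u+\bar hh'v$. \qed
\end{proof}

The second unrolls a rejection loop without duplicating the rest of the loop.

\begin{lemma}\label{lem:iter}
Let $a=\lambda f$ and $r=\lambda\bar f$ be formulae, where $\lambda$ is a polynomial and $f$ a rational function.
Given a formula $q_0$, put $q_{t+1}=\ite{q_t}{\lnot r}{a}$. Then
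$$q_t=f+\bar\lambda^{\,t}(q_0-f),\qquad |q_t|\le|q_0|+t(|a|+|r|+2).$$
\end{lemma}
\begin{proof}
We have $q_{t+1}=a+(1-a-r)q_t=\lambda f+\bar\lambda q_t$. \qed
\end{proof}

The third computes a sum at the price of a known factor.

\begin{lemma}\label{lem:list}
If $\psi_0$ and $\zeta_j,\psi_j$ $(1\le j\le J)$ are formulae of size at most $s$, then
$\bigl(\prod_j\bar\zeta_j\bigr)\bigl(\psi_0+\sum_j\zeta_j\psi_j\bigr)$ has a formula of size $O(J^2s)$.
\end{lemma}
\begin{proof}
Test $\zeta_1,\zeta_2,\dots$ in turn. If $\zeta_j$ is the first to succeed, run $\psi_j\prod_{i\ge j}\bar\zeta_i$. If all fail, run $\psi_0$. \qed
\end{proof}

The fourth is the usual balancing argument \cite{brent}.

\begin{lemma}\label{lem:balance}
A formula of size $s\ge2$ is equivalent to one whose syntax tree is a perfect ternary tree of height $O(\log s)$.
\end{lemma}
\begin{proof}
If $s\ge8$, descend through largest children to write the formula as $C[\beta]$ with $s/4<|\beta|\le3s/4$.
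The value of $C[z]$ is affine in $z$, as $z$ occurs once.
So $C[\beta]=\ite{\beta}{C[\top]}{C[\bot]}$, and each of the three parts has size at most $7s/8$.
Recurse, and then lengthen short branches by replacing leaves $\ell$ with $\ite{\ell}{\top}{\bot}$. \qed
\end{proof}

We will also use the identity
\begin{equation}\label{eq:tele}
1-\prod_j\bar\zeta_j=\sum_j\zeta_j\prod_{i<j}\bar\zeta_i.
\end{equation}
A number \emph{has $B$ bits} if it lies in $2^{-B}\mathbb Z$, where $B\ge1$.
A fair coin gives mixtures with such weights, as in \cite{ky}.

\begin{lemma}\label{lem:mix}
If the weights $\delta_j\ge0$ have $B$ bits and $\sum_j\delta_j\le1$, then for \acs\ formulae $\phi_j$ we have $L^*(\sum_j\delta_j\phi_j)=O(B\sum_j|\phi_j|)$.
Also, the coefficients of an \acs\ formula of size $s$ have $s$ bits.
\end{lemma}
\begin{proof}
Give the remaining weight to $\bot$ and expand all weights in binary. The resulting powers of two sum to $1$, so they are the leaf probabilities of a binary tree of fair tosses. Each $\phi_j$ labels at most $B+1$ leaves.
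For the second claim, a formula is an integer polynomial in its leaves, and is affine in each. \qed
\end{proof}

\subsection{Removing the error}

Lemma~\ref{lem:iter} makes an error small but does not remove it.
We will add a correction on a rare branch.
For this to work where $f$ is near $0$ or $1$, the iteration must start from a formula that is bounded by a multiple of $f$, and whose complement is bounded by a multiple of $\bar f$. The bounds also need short certificates.

\begin{definition}
A \emph{positive expression} is built from \ac\ formulae by $+$ and $\times$. Its size is the total size of these formulae, and $M(p)$ is the least size of a positive expression with value $p$.

We write $g\preceq_sf$ if, for some integer $C\ge1$, each of $M(f)$, $M(g)$, $M(C)$ and $M(Cf-g)$ is at most $s$.
A \emph{guide of cost $s$} for $f$ is an \ac\ formula $q$ with $|q|\le s$, $q\preceq_sf$ and $\bar q\preceq_s\bar f$.
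\end{definition}

Positive expressions may exceed $1$. Binary expansion gives $M(C)=O(1+\log C)$.

\begin{lemma}\label{lem:dom}
\begin{enumerate}
\item If $g$ and $\psi$ are \ac\ formulae of size at most $s$, then $g\psi\preceq_{O(s)}g$.
\item If $g_1\preceq_sf_1$ and $g_2\preceq_sf_2$, then $g_1g_2\preceq_{O(s)}f_1f_2$.
\item If $g\preceq_sg'\preceq_sf$, then $g\preceq_{O(s)}f$.
\item If $g_j\preceq_sf$ for $1\le j\le m$, then $\sum_jg_j\preceq_{ms}f$.
\end{enumerate}
\end{lemma}
\begin{proof}
Use, in turn, the identities
\begin{align*}
g-g\psi&=g\bar\psi,\\
C_1C_2f_1f_2-g_1g_2&=(C_1f_1-g_1)C_2f_2+g_1(C_2f_2-g_2),\\
CC'f-g&=C(C'f-g')+(Cg'-g),
\end{align*}
and $(\sum_jC_j)f-\sum_jg_j=\sum_j(C_jf-g_j)$. \qed
\end{proof}

\begin{lemma}\label{lem:exact}
Let $\Lambda$ be $L$ or $L^*$. Suppose that $f$ has a guide of cost $s$, and that for some polynomial $\sigma$,
$$\Lambda(\bar\sigma f),\ \Lambda(\bar\sigma\bar f),\ \Lambda(\sigma),\ \Lambda(2\sigma)\ \le\ s.$$
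Then $\Lambda(f)=O(s^3)$.
\end{lemma}
\begin{proof}
We first show by induction that every positive expression $B$ of size $m$ satisfies
\begin{equation}\label{eq:brute}
\Lambda(\sigma^mB)\le20m^2s.
\end{equation}
This is clear if $B$ is a formula, and the step for products is immediate.
Let $B=B'+B''$, where the summands have sizes $m_1\ge m_2$.
Apply Lemma~\ref{lem:die} with $u=v=\sigma$, $h=\sigma^{m-1}B'$ and $h'=\sigma^{m-1}B''$.
It uses $h$ once and $h'$ twice, and gives $\sigma^mB$ in size at most $20(m_1^2+2m_2^2)s+10ms$.
This is enough, since $m^2-m_1^2-2m_2^2\ge m_1m_2\ge m/2$.

Let $q$ be the guide. By adding the two constants in its definition, we may use one constant $C$ for both $q$ and $\bar q$. Put
$$B_0=(Cf-q)+2f,\qquad B_1=Cq+f,$$
and define $B_0',B_1'$ in the same way from $\bar f$ and $\bar q$.
All four have positive expressions of size at most some $T=O(s)$. Let $\tau=\sigma^T$.
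By \eqref{eq:brute}, there are formulae of size $O(s^3)$ for
$$z=\ite{\tau}{\tau B_1}{\tau B_0},\qquad z'=\ite{\tau}{\tau B_1'}{\tau B_0'}.$$
Lemma~\ref{lem:iter}, with $\lambda=\bar\sigma$ and $q_0=q$, gives $Q=\bar\tau f+\tau q$ in size $O(s^2)$.
Write $e=f-Q=\tau(f-q)$ and $\eta=(C+1)\tau$. Then
$$z=\tau\bigl[\bar\tau((C+2)f-q)+\tau(Cq+f)\bigr]=\eta Q+e,$$
and symmetrically $z'=\eta\bar Q-e$. Therefore
$$\ite{Q}{\lnot z'}{z}=Q(1-\eta\bar Q+e)+\bar Q(\eta Q+e)=Q+e=f,$$
and this formula has size $O(s^3)$. \qed
\end{proof}

\subsection{Removing the fair coin}

Von Neumann's method extracts a fair coin from the variables, but it fails near the vertices, where every variable is almost deterministic.
There we use a second simulation, whose probability of failure visibly vanishes at the vertices.

\begin{definition}
A polynomial is \emph{$s$-null} if it is a sum of at most $s$ terms $x_i\bar x_i\psi$ with $L(\psi)\le s$.
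\end{definition}

A sum of $m$ such polynomials is $ms$-null. The product of one with an \ac\ formula of size $s'$ is $(s+s'+1)$-null.

\begin{proposition}\label{prop:master}
Let $s\ge\max(2,d)$, and let all polynomials be in $x_1,\dots,x_d$. Suppose that:
\begin{description}
\item[(H1)] $L^*(\lambda f),L^*(\lambda\bar f)\le s$ for some constant $\lambda\in[1/s,1]$;
\item[(H2)] $L(\mu),L(\mu f),L(\mu\bar f)\le s$ for some polynomial $\mu$ such that $\bar\mu$ is $s$-null;
\item[(H3)] $f$ has a guide of cost $s$.
\end{description}
Then $L(f)\le s^{O(1)}$.
\end{proposition}
\begin{proof}
Call a formula \emph{short} if it has size $s^{O(1)}$.
By (H1), $s$ steps of Lemma~\ref{lem:iter} from $\bot$ give short \acs\ formulae for $(1-\bar\lambda^s)f$ and $(1-\bar\lambda^s)\bar f$.
The constant $\bar\lambda^s$ is at most $\frac12$. It has $s^2$ bits, because $\lambda=\lambda f+\lambda\bar f$ has $s$ bits.
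So Lemma~\ref{lem:exact}, with $\sigma=\bar\lambda^s$, gives a short \acs\ formula for $f$.
By Lemma~\ref{lem:balance} we may take it to be perfect, of height $\Delta=O(\log s)$. Put
$$K=2^\Delta,\qquad T=Ks,\qquad \nu=\prod_{i=1}^d(1-2x_i\bar x_i),\qquad\omega=1-\nu^T.$$
As $2x\bar x=\ite{x}{\lnot x}{x}$, the polynomial $\omega$ has a short \ac\ formula.
So does $\omega/2$, which is the parity of $T$ copies of each $x_i\bar x_i$.

For each subformula $\phi$ of height $h$ we now build \ac\ formulae for $\omega^{2^h}\phi$ and $\omega^{2^h}\bar\phi$.
For the leaf $\frac12$ both are $\omega/2$, and for other leaves they are products.
If $\phi=\ite{\alpha}{\beta}{\gamma}$ has height $h+1$ and $W=\omega^{2^h}$, then
$$W^2\phi=(W\alpha)(W\beta)+(W\bar\alpha)(W\gamma).$$
Lemma~\ref{lem:die} applies, since $W\alpha+W\bar\alpha=W$. The same works for $\bar\phi$, using $\bar\beta$ and $\bar\gamma$.
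The sizes satisfy $S_{h+1}\le5S_h+O(KdT)$, so $\omega^Kf$ and $\omega^K\bar f$ have short \ac\ formulae.

Start from each of these and apply one step of Lemma~\ref{lem:iter}, using the formulae of (H2).
We obtain short \ac\ formulae for $\bar\sigma f$ and $\bar\sigma\bar f$, where now $\sigma=\bar\mu(1-\omega^K)$.
Clearly $\sigma$ has a short \ac\ formula.
Writing $\bar\mu=\sum_jx_{i_j}\bar x_{i_j}\psi_j$ as in (H2), we have
$$2\sigma=\nu^T\sum_{t=0}^{K-1}\sum_j(2x_{i_j}\bar x_{i_j})\,\omega^t\psi_j.$$
Apply Lemma~\ref{lem:list} to the double sum, with the tests $\zeta=2x_{i_j}\bar x_{i_j}$.
There are at most $T$ tests, so the factors $\bar\zeta$ that it introduces are among the factors of $\nu^T$.
Multiplying by the remaining factors gives a short \ac\ formula for $2\sigma$.
A second use of Lemma~\ref{lem:exact}, this time for $L$, completes the proof. \qed
\end{proof}

\section{Short formulae}

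\subsection{Repeated variables}

The main task is to establish (H1) for $\Bern(d,n)$.
The conjunction $x^k\bar x^{n-k}$ can be exponentially unlikely for every $x$, and we must scale it up by about $\binom nk$.
We do this by turning an inequality of means into a formula. The first step is a short formula for a square plus a small constant, obtained by repeatedly taking the majority of three.

\begin{lemma}\label{lem:square}
For $j\ge0$ and $\epsilon=2^{-j}$ there is a constant $\gamma\in[\frac14,1]$ such that
$L^*\bigl(\gamma((2x-1)^2+\epsilon)\bigr)\le2^{O(j+1)}$.
\end{lemma}
\begin{proof}
Put $w=(2x-1)^2$. Then $(1-w)/2=2x\bar x$, and its complement $(w+1)/2$ settles the case $j=0$.

Suppose $U=\gamma(w+\epsilon)$ has size at most $s$, where $s\ge j+1$. It suffices to treat $\epsilon/2$ in size $O(s)$.
The leading coefficient of $U$ is $4\gamma$, so by Lemma~\ref{lem:mix} both $\gamma$ and $\epsilon$ have $O(s)$ bits.
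Substituting $3x^2-2x^3$ for $x$ turns $w$ into $w(3-w)^2/4$.
Thus $U'=\gamma\bigl(w(3-w)^2/4+\epsilon\bigr)$ has size $O(s)$.
With $c=\frac34(3+\epsilon)(1+\epsilon)\in[\frac94,6]$, expansion verifies that
$$c\Bigl(w+\frac\epsilon2\Bigr)=\Bigl(\frac{w(3-w)^2}4+\epsilon\Bigr)+(w+\epsilon)^2\,\frac{6+2\epsilon-w}4+\frac{\epsilon(1-\epsilon^2)}8.$$
Hence the following have formulae of size $O(s)$:
\begin{align*}
R&=\frac{6+2\epsilon-w}{16}=\frac12\cdot\frac{5+2\epsilon}8+\frac18\cdot\frac{1-w}2,\\
a&=\frac{\gamma^2c}{16}\Bigl(w+\frac\epsilon2\Bigr)=\frac1{16}\,\gamma U'+\frac14\,U^2R+\frac1{128}\,\gamma^2\epsilon(1-\epsilon^2),\\
r&=\frac{\gamma^2c}{16}(1-w)=\gamma^2\cdot\frac c8\cdot\frac{1-w}2.
\end{align*}
The sum $\lambda=a+r$ is a constant in $[\frac1{128},1]$.
So $128$ steps of Lemma~\ref{lem:iter} from $\bot$ give $\gamma'(w+\epsilon/2)$, where
$\gamma'=(1-\bar\lambda^{128})/(1+\epsilon/2)\in[\frac14,1]$. \qed
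\end{proof}

\begin{lemma}\label{lem:monomial}
Let $n\ge2$ be a power of two, let $0\le k\le n$, and let $c$ be an integer with $0\le c\le\binom nk$. Then $L^*\bigl(\frac c8x^k\bar x^{n-k}\bigr)\le n^{O(1)}$.
\end{lemma}
\begin{proof}
Call a polynomial \emph{short} if it has an \acs\ formula of size $n^{O(1)}$.
The case $c\le8$ is trivial, so assume $c>8$, and hence $0<k<n$.
Let $p=k/n$, so that $p\bar p\ge\frac1{2n}$, and put
$$m_\theta=\theta\bar p\,x+\bar\theta p\,\bar x=p\bar p+(\theta-p)(x-p).$$
Starting from $\theta_0=\frac1{2n}$, let $e_j=1$ if $\theta_{j-1}<p$ and $e_j=0$ otherwise, and let $\theta_j=\theta_{j-1}+e_j-p$.
Each $\theta_j$ is an odd multiple of $\frac1{2n}$ in $(0,1)$. So the values of $m_{\theta_j}$ at $x=0$ and $x=1$, its \emph{end values}, lie in $[\frac1{2n^2},1]$.
The difference $\theta_n-\theta_0=\sum_{j=1}^ne_j-k$ is an integer in $(-1,1)$, so it is zero.
Moreover
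\begin{equation}\label{eq:means}
m_{\theta_{j-1}}m_{e_j}+\beta_j(x-p)^2=p\bar p\,m_{\theta_j},
\end{equation}
where $\beta_j=(p-\theta_{j-1})(e_j-p)\in[0,1]$.

Let $\epsilon=1/(4n^4)$. Substituting $\frac12x+\frac12\bar p$ for $x$ in Lemma~\ref{lem:square} shows that $\gamma((x-p)^2+\epsilon)$ is short, for some $\gamma\in[\frac14,1]$ with $n^{O(1)}$ bits. Define
\begin{align*}
a_j&=\tfrac12\gamma\,m_{\theta_{j-1}}m_{e_j},\\
r_j&=\tfrac12\beta_j\cdot\gamma\bigl((x-p)^2+\epsilon\bigr)+\tfrac12\gamma\bigl(p\bar p\,m_{\theta_j}/n-\beta_j\epsilon\bigr).
\end{align*}
The last bracket is affine, and its end values lie in $[0,1]$ and have $O(\log n)$ bits. Such a polynomial is a test of $x$ with constant branches. So $a_j$ and $r_j$ are short. By \eqref{eq:means},
$$\lambda_j=a_j+r_j=\tfrac12\gamma(1+1/n)\,p\bar p\,m_{\theta_j},$$
which is affine with end values in $[\frac1{32n^3},1]$.

For each $j$ apply $T$ steps of Lemma~\ref{lem:iter} from $\bot$, where $T=O(n^4)$ is fixed below, and multiply the $n$ results.
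The product of the ratios $a_j/\lambda_j$ telescopes, since $\theta_n=\theta_0$, and exactly $k$ of the $e_j$ are $1$. We obtain the short polynomial $\Phi=G\,\Pi\,x^k\bar x^{n-k}$, where
$$G=(1+1/n)^{-n}p^{-k}\bar p^{\,k-n},\qquad\Pi=\prod_{j=1}^n(1-\bar\lambda_j^{\,T}).$$
Since $\binom nkp^k\bar p^{\,n-k}\le1$ and $p^p\bar p^{\,\bar p}\ge\frac12$, we have $\binom nk/3\le G\le2^n$.

It remains to remove $\Pi$. Let $y=2x-1$, and let $\|\cdot\|$ be the sum of the absolute values of the coefficients in powers of $y$.
This norm is submultiplicative, and on an affine polynomial it is the larger absolute end value. Hence
$$\|1-\Pi\|\le\bigl(1+\exp(-T/(32n^3))\bigr)^n-1\le2^{-n-2}$$
for a suitable $T=O(n^4)$.
As $0\le\frac c4-\frac12\le G$, there is a $\delta\in[0,1]$ with $O(n)$ bits such that $|\frac c4-\frac12-\delta G|\le\frac14$.
Then $R=\frac c4-\delta G\Pi$ satisfies $\|R-\frac12\|\le\frac12$.
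Writing $R-\frac12=\sum_id_iy^i$ gives the mixture
$$R=\sum_i2|d_i|\cdot\frac{1+\mathrm{sgn}(d_i)\,y^i}2+\Bigl(1-\sum_i2|d_i|\Bigr)\cdot\frac12.$$
Here $i\le nT$, and $(1-y^i)/2$ is the parity of $i$ copies of $\lnot x$.
The $d_i$ have $n^{O(1)}$ bits, because $G\Pi$ is the quotient of $\Phi$ by an integer polynomial with leading coefficient $\pm1$.
So $R$ is short by Lemma~\ref{lem:mix}, and so is
$\frac12\delta\Phi+\frac12R\,x^k\bar x^{n-k}=\frac c8x^k\bar x^{n-k}$. \qed
\end{proof}

\begin{theorem}\label{thm:main}
Let $d,n\ge1$. Every $f\in\Bern(d,n)$ has $L(f)\le(n+1)^{O(d)}$, and some $f\in\Bern(d,n)$ has $L(f)\ge(n+1)^d/(2\log_2(d+3))$.
\end{theorem}
\begin{proof}
For the upper bound we may assume that $n\ge2$ is a power of two.
Write $f$ as in \eqref{eq:bern}. We verify the hypotheses of Proposition~\ref{prop:master} with $s=n^{O(d)}$.
Each argument applies equally to $\bar f$.

(H1) Given $\mathbf k$, let $c_i$ be the largest power of two not exceeding $\binom n{k_i}$.
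Multiply the formulae for $\frac{c_i}8x_i^{k_i}\bar x_i^{\,n-k_i}$ from Lemma~\ref{lem:monomial} by the constant $c_{\mathbf k}/\prod_i(2c_i)$, which lies in $[0,1]$ and has $O(dn)$ bits.
This gives $16^{-d}c_{\mathbf k}b_{\mathbf k}$.
Mixing over $\mathbf k$ with weights $(2n)^{-d}$ gives $\lambda f$ for $\lambda=(32n)^{-d}$.

(H2) Put $\zeta_i=x_i\bar x_i$ and $\rho=\prod_i\bar\zeta_i$.
By Lemma~\ref{lem:list}, if $g$ is the sum of a formula and at most $J$ terms $\zeta_i\psi$, then $\rho^Jg$ has an \ac\ formula whose size is polynomial in $d$, $J$ and the sizes of these formulae.
In particular this holds for $\rho^n\cdot n\zeta_i$.

Suppose that $\mathbf k$ is not of the form $nv$ for a vertex $v$, and let $\ell=\sum_i\min(k_i,n-k_i)$, so that $1\le\ell\le dn$.
Then $b_{\mathbf k}$ is a product of $\ell$ factors $\zeta_i$ and some literals.
Also $c_{\mathbf k}\le n^\ell$, so $c_{\mathbf k}$ is a sum of at most $n\ell$ numbers $n^j$ with $j<\ell$.
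By using $j$ of the factors $\zeta_i$ to form $\rho^n\cdot n\zeta_i$, and setting another aside, we can write $\rho^{dn^2}n^jb_{\mathbf k}=\zeta_i\psi$ with $L(\psi)\le(dn)^{O(1)}$.

The remaining part of $f$, namely $\sum_vf(v)b_{nv}$, has a formula of size $O(2^ddn)$. It tosses each variable once to select $v$, and then tests the remaining literals.
So $\rho^{dn^2}f$ is the sum of a formula and at most $J=dn^2(n+1)^d$ terms $\zeta_i\psi$.
Take $\mu=\rho^{dn^2+J}$. Its complement is $s$-null by \eqref{eq:tele}.

(H3) Let $\chi(x)$ be the disjunction of $n$ conjunctions of $n$ copies of $x$.
Let $q$ test $\chi(x_1),\dots,\chi(x_d)$ to obtain a vertex $v$, and return $f(v)$.
View $\chi(x)$ as a function of $n^2$ tosses. If it is true there are at least $n$ heads, and otherwise there are at least $n$ tails.
So every monomial occurring in the expansion of $q$ in $\Bern(d,n^2)$ is a multiple of some $b_{nv}$ with $f(v)=1$.
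The expansion of $f$ in $\Bern(d,n^2)$ is obtained by multiplying \eqref{eq:bern} by $\prod_i(x_i+\bar x_i)^{n^2-n}$, so it contains all these monomials.
Hence, for $C=2^{dn^2}$, each of $f$, $q$ and $Cf-q$ is a combination of $(n^2+1)^d$ monomials with integer coefficients in $[0,C^2]$. This gives $q\preceq_sf$, and likewise $\bar q\preceq_s\bar f$.

For the lower bound, $\Bern(d,n)$ has at least $2^{(n+1)^d}$ elements. Variables other than $x_1,\dots,x_d$ can be replaced by $\bot$. In prefix notation, there are then at most $(d+3)^{2s}$ formulae of size at most $s$. \qed
\end{proof}

\begin{corollary}\label{cor:belief}
For every \mac\ formula $\alpha$, the formula $\alpha^{\frac ab}$ has an equivalent of size $(b+1)^{O(1)}|\alpha|$.
\end{corollary}
\begin{proof}
The formula $x^{\frac ab}$ samples $x$ at most $b$ times. Apply Lemma~\ref{lem:bern} and Theorem~\ref{thm:main}, and substitute $\alpha$ for $x$. \qed
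\end{proof}

\subsection{Distinct variables}

Let $\Th_{k,n}$ be the probability that at least $k$ of $x_1,\dots,x_n$ are true when each is sampled once.
Theorem~\ref{thm:main} gives only an exponential bound here, but Proposition~\ref{prop:master} does much better.

\begin{theorem}\label{thm:distinct}
For $n\ge2$ and every $k$, $L(\Th_{k,n})\le n^{O(\log n)}$.
\end{theorem}
\begin{proof}
We may assume that $n$ is a power of two, since surplus variables can be set to $\bot$.
Halve the variables repeatedly into \emph{blocks}.
For a block $I$ and a set $S$ of integers, let $u_{I,S}$ be the probability that the number of true variables in $I$ lies in $S$.
Write $u_{I,j}$ when $S=\{j\}$, and $t_{I,k}$ when $S=\{j:j\ge k\}$.
We show that every block has the following properties, for all $S$ and $k$:
\begin{enumerate}
\item $M(u_{I,S})\le s$.
\item $L^*(\lambda_Iu_{I,S})\le s$, for a constant $\lambda_I\in[\frac12,1]$.
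\item $L(\mu_Iu_{I,S})\le s$, for a polynomial $\mu_I$ such that $\bar\mu_I$ is $s$-null and $\mu_I^2u_{I,j}u_{I,j'}$ is $s$-null whenever $j\ne j'$.
\item $t_{I,k}$ has a guide of cost $s$.
\end{enumerate}
For a single variable they hold with $s=O(1)$, taking $\lambda_I=\mu_I=1$ and $t_{I,k}$ as its own guide.
Suppose they hold with bound $s$ for the halves $A$ and $B$ of $I$. We establish them for $I$ with bound $n^{O(1)}s$.

\emph{Property 1.} The polynomial $u_{I,S}$ is the sum of the products $u_{A,i}u_{B,i'}$ with $i+i'\in S$. There are at most $n^2$ pairs $(i,i')$ in all.

\emph{Property 2.} Mixing with weights $n^{-2}$ gives $\lambda u_{I,S}$ and $\lambda\bar u_{I,S}$, where $\lambda=\lambda_A\lambda_B/n^2\ge1/(4n^2)$. Apply $4n^2$ steps of Lemma~\ref{lem:iter} from $\bot$, so that $\lambda_I=1-\bar\lambda^{4n^2}$.

\emph{Property 3.} List the products $\mu_Au_{A,i}\cdot\mu_Bu_{B,i'}$ as $w_1,w_2,\dots$.
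For $c\ne c'$ the product $w_cw_{c'}$ is $O(s)$-null, because the two pairs differ in some coordinate.
By \eqref{eq:tele}, for any set $D$ of indices,
$$\sum_{c}w_c=\bigvee_{c}w_c+\sum_{c'<c}w_cw_{c'}\prod_{c''<c'}\bar w_{c''},$$
where all indices range over $D$.
Let $\kappa$ be the product of $1-w_cw_{c'}$ over \emph{all} pairs $c'<c$.
Lemma~\ref{lem:list} gives a formula for $\kappa\sum_{c\in D}w_c$, and hence for $\mu_Iu_{I,S}$, where $\mu_I=\kappa\mu_A\mu_B$.
We have $\bar\mu_I=\bar\kappa+\kappa\bar\mu_A+\kappa\mu_A\bar\mu_B$, which is $n^{O(1)}s$-null on expanding $\bar\kappa$ by \eqref{eq:tele}.
For $j\ne j'$, the polynomial $\mu_I^2u_{I,j}u_{I,j'}$ is a sum of at most $n^4$ terms $\kappa^2w_cw_{c'}$ with $c\ne c'$, so it is $n^{O(1)}s$-null too.

\emph{Property 4.} Let $m=|A|$. Let $\alpha_j$ and $\beta_j$ be guides for $t_{A,j}$ and $t_{B,k-j}$, where we take $\alpha_0=\top$ and $\alpha_{m+1}=\bot$.
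Let $q$ test $\alpha_1,\alpha_2,\dots$ in turn, and run $\beta_j$ if $\alpha_{j+1}$ is the first to fail.
With $g_j=\alpha_0\cdots\alpha_j\bar\alpha_{j+1}$, we have $q=\sum_{j=0}^mg_j\beta_j$ and $\bar q=\sum_{j=0}^mg_j\bar\beta_j$. Omitting subscripts of order $n^{O(1)}s$,
\begin{gather*}
g_j\beta_j\preceq\alpha_j\beta_j\preceq t_{A,j}\,t_{B,k-j}\preceq t_{I,k},\\
g_j\bar\beta_j\preceq\bar\alpha_{j+1}\bar\beta_j\preceq\bar t_{A,j+1}\,\bar t_{B,k-j}\preceq\bar t_{I,k}.
\end{gather*}
In each line the first two steps are parts 1 and 2 of Lemma~\ref{lem:dom}.
The last step compares an event with a larger event, so the difference is a sum of products $u_{A,i}u_{B,i'}$.
By parts 3 and 4 of that lemma, $q$ is a guide of the required cost.

After $\log_2n$ levels the bound is $n^{O(\log n)}$. Properties 2--4 for the full block are (H1)--(H3), where $S=\mathbb Z$ supplies the formula for $\mu_I$. So Proposition~\ref{prop:master} applies. \qed
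\end{proof}

\section{Succinctness}

\subsection{The aleatoric calculus}

The formulae constructed above toss each coin far more often than the event they describe. We first show that some surplus is necessary.

\begin{proposition}\label{prop:surplus}
Let $1\le a\le b$. If an \ac\ formula is equivalent to $x^{\frac ab}$ or its negation, and samples $x$ at most $b$ times, then it has size at least $\binom{b-1}{a-1}$.
\end{proposition}
\begin{proof}
We use induction on $b$. The cases $a=1$ and $a=b$ are trivial, so let $1<a<b$.
Take a smallest such formula, with other variables replaced by $\bot$.
It is not a leaf, so write it as $\ite{\alpha}{\beta}{\gamma}$, and let $m=\sam_x\alpha$.
If $m=0$ it is equivalent to a branch, and if $m=b$ it is equivalent to $\alpha$ or $\lnot\alpha$. Either case contradicts minimality.

Of $b$ tosses, give the first $m$ to $\alpha$ and the rest to the selected branch.
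By uniqueness of the coefficients in \eqref{eq:bern}, the accepted outcomes are exactly those with at least $a$ heads, or exactly the others.
Fixing the first $m$ tosses, with $i$ heads, leaves the threshold $a-i$ on $b-m$ tosses.
As $i$ ranges over $0,\dots,m$, this gives $1+\min(a,\,m,\,b-m+1,\,b-a+1)$ distinct functions.
There are only two branches, so $m=1$.
The branches therefore compute $x^{\frac{a-1}{b-1}}$ and $x^{\frac a{b-1}}$, or their negations, and sample $x$ at most $b-1$ times.
Their total size is at least $\binom{b-2}{a-2}+\binom{b-2}{a-1}=\binom{b-1}{a-1}$. \qed
\end{proof}

The remaining bounds put no limit on sampling.
A \emph{monotone arithmetic formula} is built from variables and nonnegative constants by $+$ and $\times$.
For $n\ge2k$, such a formula for the $k$th elementary symmetric polynomial in $n$ variables needs $k^{\Omega(\log k)}n$ leaves (Shamir and Snir \cite{ss}; Hrube\v s and Yehudayoff \cite[Theorem~1]{hy}).

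\begin{theorem}\label{thm:distinctlower}
$L(\Th_{\lfloor n/2\rfloor,n})=n^{\Theta(\log n)}$.
\end{theorem}
\begin{proof}
The upper bound is Theorem~\ref{thm:distinct}.
For an \ac\ formula $\phi$, let $D\phi$ be whichever of $\phi$ and $\bar\phi$ vanishes at the origin.
The \emph{initial form} of a polynomial is its nonzero homogeneous part of least degree, or $0$ for the zero polynomial.
We claim that the initial form of $D\phi$ has a monotone arithmetic formula with at most $|\phi|$ leaves.

This is clear for leaves. Otherwise let $\alpha$ be the test of $\phi$, let $\beta$ be the branch selected at the origin, and let $\gamma$ be the other branch. Then
$$D\phi=(1-D\alpha)\cdot D\beta+D\alpha\cdot H,$$
where $H$ is $D\gamma$ or $1-D\gamma$.
Initial forms are multiplicative, and those of $1-D\alpha$ and $1-D\gamma$ are $1$.
By induction the initial forms of the two summands have nonnegative coefficients, so they cannot cancel.
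The initial form of $D\phi$ is thus one of them or their sum, which proves the claim.

For $1\le k\le n$, the initial form of $\Th_{k,n}$ is the $k$th elementary symmetric polynomial. The bound quoted above now applies. \qed
\end{proof}

The recursion for $x^{\frac ab}$ has only $O(b^2)$ distinct subformulae. One might therefore hope that Corollary~\ref{cor:belief} is a case of a general way to eliminate sharing. We show that there is none.
Say that a formula \emph{separates} two assignments if its value is $0$ at one and $1$ at the other.

\begin{lemma}\label{lem:separate}
Suppose $\ite{\alpha}{\beta}{\gamma}$ separates two assignments. Any branch that has positive probability of being selected at both of them separates them. If there is no such branch, then $\alpha$ separates them.
\end{lemma}
\begin{proof}
If a convex combination of numbers in $[0,1]$ is $0$ or $1$, every term of positive weight has that same value. If no branch has positive weight at both assignments, then $\alpha$ is $0$ at one and $1$ at the other. \qed
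\end{proof}

We use two results on monotone Boolean circuits of fan-in two.
Raz and McKenzie \cite{rm} give functions of $n$ inputs that have such circuits of polynomial size, but need depth $n^{\Omega(1)}$.
Karchmer and Wigderson \cite{kw} show that the least such depth for $F$ is the communication complexity of the following game: Alice has $A\in F^{-1}(1)$, Bob has $B\in F^{-1}(0)$, and they must find an $i$ with $A_i=1$ and $B_i=0$.

\begin{theorem}\label{thm:sharing}
For infinitely many $N$ there is an \ac\ formula $\phi$ that has at most $N$ distinct subformulae and samples each variable at most once, but has $L(\phi)\ge2^{N^{\Omega(1)}}$.
\end{theorem}
\begin{proof}
Take a polynomial size monotone circuit for a Raz--McKenzie function $F(x_1,\dots,x_n)$.
Replace each gate $g$, with children $g_1$ and $g_2$, by $\ite{z_g}{g_1}{g_2}$, where $z_g$ is a new variable.
The resulting formula $\phi$ has $n^{O(1)}$ distinct subformulae and samples each variable at most once.

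Alice assigns $1$ to the inputs that are true in $A$. At each true or-gate she sets $z_g\in\{0,1\}$ so as to select a true child. All her other variables are $\frac12$.
By induction, every gate that is true in $A$ gets value $1$.
Dually, Bob assigns $0$ to the inputs that are false in $B$, selects a false child at each false and-gate, and uses $\frac12$ elsewhere. Every gate that is false in $B$ gets value $0$.

So $\phi$ separates their assignments. By Lemma~\ref{lem:balance} it has an equivalent of height $O(\log L(\phi))$ in the same variables.
The players descend this formula using Lemma~\ref{lem:separate}, each announcing at every step which branches have positive weight.
They reach a variable that separates their assignments.
Each $z_g$ is $\frac12$ for at least one player, so this variable is an input $x_i$ with $A_i=1$ and $B_i=0$.
They have exchanged $O(\log L(\phi))$ bits, and hence $\log L(\phi)\ge n^{\Omega(1)}$. \qed
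\end{proof}

\subsection{The modal aleatoric calculus}

Modalities do not help to express the polynomials considered so far.

\begin{lemma}\label{lem:modal}
If a \mac\ formula $\psi$ is equivalent to an \ac\ formula $\phi$, then $|\psi|\ge L(\phi)$.
\end{lemma}
\begin{proof}
Consider one-world models in which every agent gives that world probability $1$ and all variables lie in $(0,1)$.
By Lemma~\ref{lem:bern}, an \ac\ formula is either the zero polynomial or positive in all these models.
Working outwards, replace $\cond{\alpha}{\beta}_i$ by $\top$ if $\beta$ is zero, and by $\alpha$ otherwise.
This gives an \ac\ formula no larger than $\psi$. It agrees with $\phi$ on the open cube, and hence as a polynomial. \qed
\end{proof}

So the lower bounds in Theorems~\ref{thm:main}, \ref{thm:distinctlower} and~\ref{thm:sharing} hold for all of \mac.
For statements about an agent's beliefs, however, conditioning can save a great deal.
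Fix one agent. Call a formula \emph{unconditional} if its modal subformulae are all expectations $E\alpha=\cond{\alpha}{\top}$ or impossibility tests $\cond{\bot}{\alpha}$. The latter include the necessity operator of \cite{fgr}.

\begin{theorem}\label{thm:cond}
For $m\ge2$ there is a \mac\ formula of size $O(m^2)$ that has unconditional equivalents, but none of size less than $2^{m-1}-1$.
\end{theorem}
\begin{proof}
Let $c_j=\bar x_1\cdots\bar x_{j-1}$, let $e_j=c_jx_j$ for $j<m$, and let $e_m=c_m$. Define
$$\phi_m=y_m,\qquad\phi_j=\ite{\cond{x_j}{c_j}}{y_j}{\phi_{j+1}}.$$
Then $|\phi_1|=O(m^2)$.
If the agent's distribution is not empty, downward induction gives $(Ec_j)\,\phi_j=\sum_{i\ge j}(Ee_i)\,y_i$, and so $\phi_1=\sum_j(Ee_j)\,y_j$.
If it is empty, then $\phi_1=y_1$.

An unconditional equivalent first tests $E\bot$, which detects the empty distribution, and in that case runs $y_1$.
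Otherwise it samples all the $y_j$ to obtain the set $S$ of true ones, and runs $E(\sum_{j\in S}e_j)$. The inner sum is a decision list on the $x_j$.

Now let $\psi$ be any unconditional equivalent.
Take worlds $w_1,\dots,w_m$, each giving itself probability $1$, such that $x_j$ is $1$ at $w_j$ and all other variables are $0$ there.
Add a root with distribution $(p_1,\dots,p_m)$ over these worlds, arbitrary values for the $y_j$, and other variables $0$.
At the root, each outermost modal subformula $E\alpha$ is a fixed linear form in $p$, with coefficients in $[0,1]$.
Each outermost $\cond{\bot}{\alpha}$ is constantly $0$ or $1$ while all $p_j>0$, and we replace it by that constant.
This leaves an if-then-else tree whose leaves are constants, variables $y_j$ and linear forms.
Its value is $\sum_jp_jy_j$ when all $p_j>0$, and so for all distributions $p$ by continuity.

Let $S$ be a nonempty proper subset of $\{1,\dots,m\}$, and let $y$ be its indicator vector.
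The tree separates the uniform distribution on $S$ from the uniform distribution on its complement.
By Lemma~\ref{lem:separate}, so does some leaf.
This leaf must be a linear form whose coefficient vector is the indicator of $S$ or of its complement.
Hence there are at least $2^{m-1}-1$ distinct leaves. \qed
\end{proof}

\section{Case Study}

In \cite{fgr}, a roll of the four-sided die in the game of pig is modelled by sampling two variables, {\tt odd} and {\tt gt2}, and a third variable {\tt risk} is used to define policies.
Suppose each player follows a fixed policy, which may depend in any way on the history of play and on one sample of {\tt risk} after each roll.
The event ``the first player is ahead after $n$ rolls'' involves both scores and the current turn total. Its direct description is a tree with a branch for every history.

The event is determined by $n$ samples of each of three variables, so its probability lies in $\Bern(3,n)$.
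By Theorem~\ref{thm:main} it has an exact formula {\tt ahead} of size polynomial in $n$, however complicated the policies are.
The same holds for any observation {\tt obs} about $n$ earlier rolls, such as the value of their sum.
These formulae are correct for every bias, so they are correct at every world.
Hence $\cond{\mathtt{ahead}}{\mathtt{obs}}_i$ is a formula of polynomial size for agent $i$'s posterior probability of the event, whenever $i$ considers the observation possible.

\section{Conclusion}

Although an aleatoric formula cannot store a count, it can reproduce exactly the probabilities that counting would produce.
With a fixed number of variables, every protocol making $n$ tosses has a formula of size polynomial in $n$.
The majority of distinct variables needs quasi-polynomial size and no more. With unboundedly many variables, eliminating sharing or conditioning can cost $2^{N^{\Omega(1)}}$.

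We have not determined the true exponent for $x^{\frac n{2n}}$. It is also open how many surplus tosses a polynomial size formula needs: Proposition~\ref{prop:surplus} shows that it needs some, while our construction uses polynomially many.

\end{document}
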